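# Ordering Cones That Admit Linear Scalarization of Approximate Proper Efficiency on Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kiyani and Soleimani-damaneh proved that the $\epsilon$-Benson vectorial proper solutions of a generalized vector convexlike problem approximately minimize a strictly positive linear functional, provided that the ordering cone is vectorially closed and that both it and its algebraic dual cone are solid. These hypotheses force the objective space to be finite dimensional. We characterize the pointed, vectorially closed convex cones for which the conclusion holds. They are the cones that have a strictly positive functional, span a subspace of codimension at most one, and satisfy a majorization, a summability and a countability condition. None of the last four requirements follows from the others. For generalized convexlike problems, "at most one" becomes "finite". The countability condition drops out in spaces of countable dimension and for closed cones in separable Fréchet spaces. We also prove that the conclusion holds for the positive cone of a von Neumann algebra if and only if the algebra is $\sigma$-finite.

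**Key words:** *vector optimization, approximate proper efficiency, linear scalarization, vectorial closure, Kreps–Yan theorem*

**Mathematics Subject Classification:** *90C29, 90C48, 46A40, 46L10*

## 1 Introduction

Linear scalarization replaces a vector optimization problem by the minimization of a weighted objective. For convex problems with finitely many criteria, strictly positive weights give exactly the properly efficient solutions in the sense of Benson [2]. Since scalar problems are usually solved up to a tolerance, the same description is wanted for the approximate solutions introduced by Kutateladze [14]. In this paper we ask for which ordering cones it is valid.

In real linear spaces without topology, Adán and Novo [1] defined proper efficiency through the vectorial closure and scalarized it for generalized vector convexlike (GVCL) mappings. Kiyani and Soleimani-damaneh [11, Theorem 4.6 and Corollary 4.7] extended this to $\epsilon$-Benson vectorial proper solutions. They assume that the ordering cone $K$ is vectorially closed and that $K$ and its algebraic dual cone $K^+$ are solid, which is possible only in finite dimension (Proposition 3.4). Later works treat improvement sets [7], set-valued mappings [15] and relatively solid cones [6]. They give sufficient conditions in terms of algebraic interiors or intrinsic cores. For normed spaces, see [5], where weakly compact bases or a separation property are used.

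The closest infinite dimensional results are versions of the Kreps–Yan theorem [13, 23], which separates a topologically closed convex cone from $-K$ by a strictly positive functional. Jouini, Napp and Schachermayer [10] proved it under two assumptions. The first is that every sequence of continuous functionals has a convergent series of positive multiples. The second is that every family of positive functionals reduces to a countable one in the sense of Halmos and Savage [8]. Rokhlin proved it for weakly Lindelöf Banach spaces having a strictly positive functional and for $L^\infty$ [18] (see also [3]), and then for Banach ideal spaces over $\sigma$-finite measures [19]. These results do not deal with the vectorial closure, which can be smaller than the closure in every vector topology.

Our main result, Theorem 4.2, replaces the two solidness assumptions of [11] by conditions that are sufficient for every convex cone with a strictly positive functional, and necessary when the cone is also vectorially closed. Two of them, $(\Sigma)$ and (H), are restricted forms of the assumptions of [10], and the last step of the sufficiency proof is the argument of that paper. To our knowledge, the following are new:

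- the majorization condition (M) and the bounds on the codimension, which are exactly what is needed to handle the vectorial closure;
- the necessity of these conditions and of $(\Sigma)$;
- two kinds of cones outside the scope of the theorems quoted above, namely a cone violating the first assumption of [10] (Example 4.6) and the positive cones of infinite dimensional noncommutative $\sigma$-finite von Neumann algebras (Theorem 4.8).

Condition (H) is the least explicit of our conditions, and its necessity is immediate. It disappears from the characterization in Corollaries 4.4 and 4.5.

Section 2 collects notation and proves a bipolar theorem for the vectorial closure. Section 3 recalls approximate proper efficiency and reduces the question to one about cones. Section 4 contains the characterization and its applications.

## 2 Preliminaries

Throughout, $Y$ is a real linear space with algebraic dual $Y'$, and $K\ne\{0\}$ is a convex cone in $Y$. All cones contain $0$. We write $y\le z$ for $z-y\in K$, and put
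$$V=K-K,\qquad \operatorname{codim}K=\dim (Y/V).$$
For $S\subseteq Y$, let $cone(S)=\{ts: t\ge0,\ s\in S\}$ and
$$S^+=\{l\in Y': l\ge 0\text{ on }S\},\qquad S^{++}=\{y\in Y: l(y)\ge0\ \ \forall l\in S^+\}.$$
The set of $l\in Y'$ that are positive on $K\setminus\{0\}$ is denoted by $K^{+s}$. The weak\* topology on $Y'$ is that of pointwise convergence.

A set is *solid* if its algebraic interior is nonempty. The cone $K$ is *relatively solid* if it is solid in $V$. Equivalently, there is $e\in K$ such that every $v\in V$ satisfies $v\le te$ for some $t>0$.

The *vectorial closure* of $S$ is
$$vcl(S)=\{b\in Y:\ \exists x\in Y,\ \exists\lambda_j\to0^+ \text{ with } b+\lambda_jx\in S\ \ \forall j\}.$$
We have $S\subseteq vcl(S)\subseteq S^{++}$, and $vcl(S)$ is convex when $S$ is. If $S$ lies in a subspace, then so do $b$ and $x$ in this definition. The set $S$ is *vectorially closed* if $S=vcl(S)$.

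We call $S$ an *upper set* if $S+K\subseteq S$. For such a set, define the upper set
$$\widehat S=\{y\in Y:\ \exists u\in K\text{ with } y+\lambda u\in S\ \ \forall\lambda>0\}.$$
The cone $K$ has the *$\sigma$-property* if for every sequence $(u_n)$ in $K$ there are $u\in K$ and $t_n>0$ with $t_nu_n\le u$ for all $n$. This notion, and its use in part (ii) below, come from the theory of relatively uniform convergence [16].

**Lemma 2.1.** *Let $S$ be an upper set.*

(i) *If $y+\lambda_jv\in S$ with $v\in V$ and $\lambda_j\to0^+$, then $y\in\widehat S$. In particular, $\widehat S=vcl(S)$ when $S\subseteq V$.*

(ii) *If $K$ has the $\sigma$-property, then $vcl(\widehat S)=vcl(S)$ and $\widehat{\widehat S}=\widehat S$.*

*Proof.* (i) Choose $u\in K$ with $v\le u$. Then $y+\lambda_jv\le y+\lambda u$ whenever $\lambda_j\le\lambda$.

(ii) Let $y+\lambda_jx\in\widehat S$, and choose $u_j\in K$ with $y+\lambda_jx+\lambda u_j\in S$ for all $\lambda>0$. If $t_ju_j\le u$ for all $j$, the choice $\lambda=\lambda_jt_j$ gives $y+\lambda_j(x+u)\in S$. Hence $y\in vcl(S)$. If $x\in K$, then $y\in\widehat S$ by (i). □

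Suppose that $K$ is pointed and lacks the $\sigma$-property. Passing to partial sums, we obtain a sequence $0\neq u_1\le u_2\le\cdots$ in $K$ such that
$$\nu(u):=\#\{n:\ tu_n\le u\text{ for some }t>0\}<\infty\qquad\forall u\in K. \tag{2.1}$$
The indices counted in (2.1) are $1,\dots,\nu(u)$.

A function $\varphi:K\to[0,\infty)$ is *superlinear* if it is positively homogeneous and $\varphi(u+v)\ge\varphi(u)+\varphi(v)$. Such a function is increasing. Our first condition is:

**(M)** For every superlinear $\varphi:K\to[0,\infty)$ there is $l\in Y'$ with $\varphi\le l$ on $K$.

**Lemma 2.2.** *If $K^{+s}\ne\emptyset$ and* (M) *holds, then $K$ has the $\sigma$-property.*

*Proof.* Otherwise, take $\nu$ as in (2.1) and $l_0\in K^{+s}$. Since $\nu$ is increasing and constant on open rays, $\varphi=\nu\, l_0$ is superlinear. A linear majorant $l$ satisfies $l(u_1+tu_n)\ge n\,l_0(u_1+tu_n)$ for all $t>0$. Hence $l(u_1)\ge n\,l_0(u_1)$ for all $n$, which is impossible. □

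We use the basic separation theorem [9, Theorem 3.14] in the following form.

**(Sep)** If $U,A\subseteq V$ are disjoint nonempty convex sets and $U$ is absorbing in $V$, then some $m\in Y'$ satisfies $m\ge1$ on $A$.

**Proposition 2.3.** *Assume* (M). *If $A\subseteq V$ is a nonempty convex upper set and $0\notin \widehat A$, then some $m\in Y'$ satisfies $m\ge1$ on $A$.*

*Proof.* For $u\in K$, let $\varphi(u)=\sup(\{0\}\cup\{t>0:u\in tA\})$. This function is finite because $0\notin\widehat A$. It is superlinear because $A$ is a convex upper set. Let $g$ be a linear majorant of $\varphi$, and put
$$U=\{u\in K:g(u)<1\}-K.$$
Then $U$ is convex and absorbing in $V$. If $a\in A$ and $a\le u\in K$, then $u\in A$, so $g(u)\ge\varphi(u)\ge1$. Thus $U\cap A=\emptyset$, and (Sep) applies. □

The next theorem identifies the vectorial closure of an upper cone with its bipolar. In case (b), the cone itself need not be convex.

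**Theorem 2.4.** *Assume $K^{+s}\neq\emptyset$ and* (M). *Let $C$ be a cone with $C+K\subseteq C$. Then $vcl(C)=C^{++}$ in each of the following cases:*

(a) *$\operatorname{codim}K<\infty$ and $C$ is convex;*

(b) *$\operatorname{codim}K\le1$ and $vcl(C)$ is convex.*

*Proof.* Put $E=C$ in case (a) and $E=vcl(C)$ in case (b). Then $E$ is a convex upper cone with $E^+=C^+$. Let $\pi:Y\to Y/V$ be the quotient map, and let $ri$ denote the relative interior in $Y/V$. We first prove that
$$y\in C^{++},\quad \pi(y)\in ri\,\pi(E)\quad\Longrightarrow\quad y\in\widehat E. \tag{2.2}$$

Suppose that $y\notin\widehat E$. Proposition 2.3, applied to $A=\{v\in V:y+v\in E\}$, gives $m\in Y'$ with $m\ge 1$ on $A$. The function
$$\psi(w)=\inf\{m(z):z\in E,\ \pi(z)=w\}$$
is convex and positively homogeneous, its domain is $\pi(E)$, and $\psi(\pi(y))\ge m(y)+1$. Being finite at a relative interior point of its domain, it is proper and has a subgradient $g$ there [17, Theorems 7.2 and 23.4]. By homogeneity, $g\le\psi$ and $g(\pi(y))=\psi(\pi(y))$. Then $l=m-g\circ\pi$ belongs to $E^+$ and $l(y)\le-1$. This contradicts $y\in C^{++}$ and proves (2.2).

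Now let $y\in C^{++}$ be arbitrary, and choose $c\in E$ with $\pi(c)\in ri\,\pi(E)$. The finite dimensional bipolar theorem gives $\pi(y)\in cl\,\pi(E)$, so $\pi(y+\lambda c)\in ri\,\pi(E)$ for all $\lambda>0$. By (2.2),
$$y+\lambda c\in\widehat E\qquad\forall\lambda>0.$$
By Lemmas 2.1 and 2.2, it suffices to show that $y+\lambda c\in\widehat C$ for small $\lambda>0$. This is clear in case (a). It is also clear in case (b) when $C\subseteq V$, since then $E=\widehat C$ and $\widehat E=\widehat C$.

In the remaining case, $\operatorname{codim}K=1$ and $\pi(E)$ is a half-line or a line. We may therefore take $c\notin V$, so that $y+\lambda c\notin V$ for small $\lambda>0$. Let $z\in E\setminus V$, say $z+\lambda_jx\in C$. Write $x=sz+v$ with $s\in\mathbb R$ and $v\in V$. For large $j$,
$$z+\frac{\lambda_j}{1+s\lambda_j}\,v\in C,$$
so $z\in\widehat C$. Thus $E\setminus V\subseteq\widehat C$, and consequently $\widehat E\setminus V\subseteq\widehat{\widehat C}=\widehat C$. □

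## 3 Approximate Proper Efficiency

Let $\Omega$ be a nonempty subset of a real linear space $X$, and let $f:\Omega\to Y$. We consider
$$\text{(VOP)}\qquad K-Min\,\{f(x):x\in\Omega\}.$$
Fix a tolerance $\epsilon\in K$. The value $\epsilon=0$ is allowed. For $x_0\in\Omega$, put
$$A_0=f(\Omega)-f(x_0)+\epsilon .$$

**Definition 3.1** ([1, 11]). The point $x_0$ is an *$\epsilon$-Benson vectorial proper efficient solution* ($\epsilon$-BeV) of (VOP) if
$$vcl(cone(A_0+K))\cap(-K)=\{0\}.$$
The mapping $f(\cdot)-f(x_0)+\epsilon$ is *GVCL* if $vcl(cone(A_0)+K)$ is convex. It is *generalized convexlike* (GCL) if $cone(A_0)+K$ is convex.

Every $K$-convexlike mapping is GCL, and every GCL mapping is GVCL. For $l\in K^{+s}$, the point $x_0$ is an *$l(\epsilon)$-minimum* of $l\circ f$ if
$$l(f(x_0))\le l(f(x))+l(\epsilon)\qquad\forall x\in\Omega. \tag{3.1}$$
If (3.1) holds, then $l\ge0$ on $vcl(cone(A_0+K))$, so $x_0$ is $\epsilon$-BeV [11, Theorem 4.4]. We are concerned with the converse.

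**Definition 3.2.** The cone $K$ is *GVCL-scalarizing* if, for every problem (VOP) and every $\epsilon$-BeV solution $x_0$ such that $f(\cdot)-f(x_0)+\epsilon$ is GVCL, some $l\in K^{+s}$ satisfies (3.1). *GCL-scalarizing* cones are defined in the same way.

Call a cone $C$ a *Benson cone* if $C+K\subseteq C$ and $vcl(C)\cap(-K)=\{0\}$. The following reduction shows, in particular, that Definition 3.2 does not depend on $\epsilon$.

**Proposition 3.3.** *$K$ is GVCL-scalarizing (respectively, GCL-scalarizing) if and only if $C^+\cap K^{+s}\ne\emptyset$ for every Benson cone $C$ such that $vcl(C)$ (respectively, $C$) is convex.*

*Proof.* Given a problem, let $C=cone(A_0)+K=cone(A_0+K)\cup K$. If $b+\lambda_jx\in K$, then $b+\lambda_j(x+\epsilon)\in cone(A_0+K)$, because $\epsilon\in A_0$. Hence $vcl(C)=vcl(cone(A_0+K))$, and $x_0$ is $\epsilon$-BeV exactly when $C$ is a Benson cone. For $l\in K^{+s}$, condition (3.1) means that $l\in C^+$.

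Conversely, every Benson cone $C$ arises in this way. Take $X=Y$, $\Omega=C$, $f(x)=x$ and $x_0=\epsilon$. □

In this language, Theorem 4.6 of [11] says that $K$ is GVCL-scalarizing if it is vectorially closed and $K$ and $K^+$ are solid. The next elementary observation, for which we claim no novelty, shows the range of that theorem.

**Proposition 3.4.** *If $K$ and $K^+$ are solid, then $K^{+s}\neq\emptyset$ and $Y=V$ is finite dimensional.*

*Proof.* Let $l_0$ be an algebraic interior point of $K^+$. For every $g\in Y'$ there is $\lambda>0$ with $l_0\pm\lambda g\in K^+$. So every $g\in Y'$ is bounded on $B=\{k\in K:l_0(k)\le1\}$. Hence $B$ contains no ray and no infinite linearly independent set. Thus $l_0\in K^{+s}$, and $V=span(B)$ is finite dimensional. Since $K$ is solid, $Y=V$. □

We shall construct Benson cones with the following lemma.

**Lemma 3.5.** *Let $K^{+s}\ne\emptyset$, let $A\subseteq K$ be a nonempty upper set, and let $z\notin vcl(A)$. Then $cone(A-z)+K$ is a Benson cone.*

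*Proof.* Suppose that $-k+\lambda_jx=t_j(a_j-z)+k_j$, where $k\in K\setminus\{0\}$, $a_j\in A$, $k_j\in K$, $t_j\ge0$ and $\lambda_j\to0^+$. Applying $l_0\in K^{+s}$, we get $t_jl_0(z)\ge l_0(k)/2$ for large $j$. So the $t_j$ are eventually bounded away from $0$, and
$$z+\frac{\lambda_j}{t_j}x=a_j+\frac{k+k_j}{t_j}\in A.$$
This gives $z\in vcl(A)$, a contradiction. □

## 4 Scalarization

This section has three parts. The first proves the characterization, the second makes it explicit for several classes of cones, and the third treats von Neumann algebras.

**Definition 4.1.** A set $P\subseteq K^+$ is *faithful* if for every $k\in K\setminus\{0\}$ some $l\in P$ satisfies $l(k)>0$. We consider the following conditions.

**($\Sigma$)** If $\{l_n:n\ge1\}\subseteq K^+$ is faithful and has no finite faithful subset, then there are $t_n>0$ with $\sum_nt_nl_n(k)<\infty$ for all $k\in K$.

**(H)** Every faithful weak\* closed convex cone in $K^+$ has a countable faithful subset.

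**Theorem 4.2.** *Let $K$ be a convex cone with $K^{+s}\ne\emptyset$.*

(i) *Suppose that* (M), $(\Sigma)$ *and* (H) *hold. Then $K$ is GVCL-scalarizing if $\operatorname{codim}K\le1$, and GCL-scalarizing if $\operatorname{codim}K<\infty$.*

(ii) *Suppose that $K$ is vectorially closed. If $K$ is GCL-scalarizing, then* (M), $(\Sigma)$ *and* (H) *hold and $\operatorname{codim}K<\infty$. If $K$ is GVCL-scalarizing, then in addition $\operatorname{codim}K\le1$.*

A pointed, vectorially closed $K$ is itself a convex Benson cone, so it cannot be scalarizing when $K^{+s}=\emptyset$. The theorem therefore covers all pointed, vectorially closed convex cones.

*Proof.* (i) Let $C$ be a Benson cone as in Proposition 3.3. By Theorem 2.4, $C^{++}\cap(-K)=\{0\}$. So the weak\* closed convex cone $C^+\subseteq K^+$ is faithful, and by (H) it has a countable faithful subset $\{l_n\}$.

If a finite subset is faithful, its sum lies in $C^+\cap K^{+s}$. Otherwise, take $t_n$ from $(\Sigma)$. After decreasing the $t_n$, the series $\sum_nt_nl_n$ also converges absolutely at the finitely many vectors of a basis of a complement of $V$. It then converges on $Y$, and its sum lies in $C^+\cap K^{+s}$.

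(ii) Fix $l_0\in K^{+s}$. In Steps 1–5 we assume that $K$ is GCL-scalarizing, which is also the case when it is GVCL-scalarizing.

*Step 1: the $\sigma$-property.* Suppose that it fails, and take $(u_n)$ and $\nu$ as in (2.1). Put
$$e=u_1,\qquad v=u_{\nu(e)+1},\qquad y_n=2^{-n}v-e.$$
By the choice of $v$, we have $-y_n\notin K=vcl(K)$. Lemma 3.5, with $A=K$ and $z=-y_n$, shows that each $K+\mathbb R_+y_n$ is a Benson cone.

Let $C\subseteq V$ be the convex cone generated by $K$ and the vectors $y_n+su_n$, where $n\ge1$ and $s>0$. Suppose that $b+\lambda_jx\in C$ with $0<\lambda_j\le1$ and $\lambda_j\to0$. Since $b,x\in V$, there is $u\in K$ with $b\le u$ and $x\le u$. Write
$$b+\lambda_jx=k+\sum_it_i(y_{n_i}+s_iu_{n_i}),\qquad k\in K,\ t_i>0.$$
Since $y_n\ge-e$, each $i$ satisfies $t_is_iu_{n_i}\le2u+(\sum_r t_r)e$. Hence $n_i\le N:=\nu(u+e)$, and $N$ does not depend on $j$. For $n\le N$ we have $y_n+su_n\in y_N+K$. Therefore $b\in vcl(K+\mathbb R_+y_N)$.

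It follows that $C$ is a convex Benson cone, so there is $l\in C^+\cap K^{+s}$. Letting $s\to0$ gives $l(e)\le2^{-n}l(v)$ for all $n$, which contradicts $l(e)>0$.

*Step 2: condition* (M). Let $\varphi\neq0$ be superlinear, and put $A=\{u\in K:\varphi(u)\ge1\}$. This is a nonempty convex upper set with $0\notin\widehat A$. By Step 1 and Lemma 2.1, $vcl(A)=\widehat A$ is vectorially closed. Hence some $z\in K\setminus\{0\}$ lies outside $vcl(A)$.

By Lemma 3.5, $cone(A-z)+K$ is a convex Benson cone. So some $l\in K^{+s}$ satisfies $l\ge l(z)>0$ on $A$. By homogeneity, $\varphi\le l/l(z)$ on $K$.

*Step 3: condition* (H). Let $P\subseteq K^+$ be a faithful weak\* closed convex cone. The cone $C=\{y:l(y)\ge0\ \forall l\in P\}$ is a convex Benson cone, and $C^+=P$ by the bipolar theorem. Hence
$$P\cap K^{+s}\neq\emptyset. \tag{4.1}$$

*Step 4: condition $(\Sigma)$.* Suppose that $(l_n)$ violates $(\Sigma)$, and put $L_n=l_1+\dots+l_n$. Then
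$$\sum_nt_nL_n<\infty\text{ on }K,\quad t_n\ge0\quad\Longrightarrow\quad t_n=0\text{ for all large }n. \tag{4.2}$$
Indeed, if $t_{n_i}>0$ for $n_1<n_2<\cdots$, then $\sum_it_{n_i}l_i$ is finite on $K$.

Choose $k_n\in K\setminus\{0\}$ with $L_n(k_n)=0$. By Step 1, some $e\in K\setminus\{0\}$ dominates a positive multiple of every $k_n$. By faithfulness, $L_n(e)>0$ for all $n\ge n_0$, say. By (4.2), the series $\sum_{n\ge n_0}2^{-n}L_n/L_n(e)$ diverges at some $u\in K$. So there is an infinite set $J$ of integers $n\ge n_0$ with $L_n(u)>0$ for $n\in J$ and
$$\eta_R:=\sup_{n\in J,\ n>R}\frac{L_n(e)}{L_n(u)}\longrightarrow0\qquad(R\to\infty).$$

The weak\* closed convex cone generated by $\{L_n:n\in J\}$ is faithful. By (4.1), some $l\in K^{+s}$ is the pointwise limit of a net of finite sums $l^\alpha=\sum_{n\in J}t_n^\alpha L_n$ with $t^\alpha_n\ge0$. Since $t_n^\alpha L_n(e)\le l^\alpha(e)$, Tychonoff's theorem gives a subnet along which $t_n^\alpha\to t_n$ for every $n\in J$. Then $\sum_{n\in J} t_nL_n\le l$ on $K$. By (4.2), there is $N$ with $t_n=0$ for $n>N$. Put
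$$r=l-\sum_{n\in J,\ n\le N}t_nL_n\in K^+.$$
For $R\ge N$,
$$l^\alpha(e)-\sum_{n\in J,\ n\le R}t_n^\alpha L_n(e)\le\eta_R\,l^\alpha(u).$$
In the limit, $r(e)\le\eta_R\,l(u)$. Hence $r(e)=0$, and so $r(k_N)=0$. Also $L_n(k_N)=0$ for $n\le N$. Thus $l(k_N)=0$, a contradiction.

*Step 5: finite codimension.* Suppose that $w_0,w_1,\dots$ are linearly independent modulo $V$. Take $e\in K$ with $l_0(e)=1$. Let $C$ be the convex cone generated by $K$ and the vectors
$$-e+2^{-n}w_0+sw_n,\qquad n\ge1,\ s>0.$$
If $b+\lambda_jx\in C$ for all $j$, then $b,x\in V+span\{w_0,\dots,w_N\}$ for some $N$. So only generators with $n\le N$ occur in these points. Consider a functional that equals $l_0$ on $V$, equals $2^N$ at $w_0$, and vanishes at $w_1,\dots,w_N$. It is nonnegative on those generators, hence at $b$. Thus $b\notin-K\setminus\{0\}$, and $C$ is a convex Benson cone.

However, every $l\in C^+$ satisfies $l(e)\le2^{-n}l(w_0)$ for all $n$. So $C^+\cap K^{+s}=\emptyset$, a contradiction.

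*Step 6: codimension at most one.* Suppose that $w_1,w_2$ are linearly independent modulo $V$. Let $(\theta_n)$ be a dense sequence of distinct points of $[0,1]$. Put $H=\{v\in V:l_0(v)\ge0\}$ and
$$C=H\cup\{v+t(w_1+\theta_nw_2):\ v\in V,\ t>0,\ n\ge1,\ l_0(v)\ge-nt\}.$$
This is an upper cone. We claim that $vcl(C)$ equals
$$D=H\cup\{v+t(w_1+\theta w_2):\ v\in V,\ t>0,\ \theta\in[0,1]\}.$$

Given $v,t,\theta$, choose $n_j\to\infty$ such that $\theta_{n_j}$ tends to $\theta$ strictly monotonically. For large $j$, the points $v+t(w_1+\theta_{n_j}w_2)$ belong to $C$, and they lie on one half-line issuing from $v+t(w_1+\theta w_2)$. Hence $D\subseteq vcl(C)$.

Conversely, let $b+\lambda_jx\in C$. Modulo $V$, the point $b$ lies in the closed sector generated by $w_1$ and $w_1+w_2$. So $b\in D$ if $b\notin V$. Let $b\in V$. If $x\in V$, then $b\in H$. Otherwise, $x=v'+t(w_1+\theta_nw_2)$ with $v'\in V$, $t>0$ and one fixed $n$. Then $l_0(b)+\lambda_jl_0(v')\ge-n\lambda_jt$, and again $b\in H$. This proves the claim.

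The cone $D$ is convex and $D\cap(-K)=\{0\}$. Every $l\in C^+$ is nonnegative on $w_1+V\subseteq D$, so it vanishes on $V$. Hence $K$ is not GVCL-scalarizing. □

We turn to the second part. The next proposition verifies (M) and $(\Sigma)$ in common situations. Its part (ii) uses the classical series argument for positive functionals; see [12, 21].

**Proposition 4.3.** (i) *A relatively solid cone satisfies* (M) *and $(\Sigma)$.*

(ii) *A closed convex cone $K$ in a Fréchet space satisfies* (M). *If $\operatorname{codim}K<\infty$, then every $l\in K^+$ is continuous.*

*Proof.* Let $\varphi\ne0$ be superlinear. Suppose that $\varphi<1$ on $U\cap K$ for some convex set $U\subseteq V$ that is absorbing in $V$. Then (Sep) gives $m\ge1$ on the upper set $\{u\in K:\varphi(u)\ge1\}$. It follows that $m\in K^+$ and $m\ge\varphi$. So it suffices to find such a set $U$.

(i) Let $e$ be an algebraic interior point of $K$ in $V$, scaled so that $\varphi(e)<1$. Take $U=e-K$. For $(\Sigma)$, take $t_n=2^{-n}/(1+l_n(e))$.

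(ii) Let $(U_n)$ be a base of closed absolutely convex neighborhoods of $0$ with $U_{n+1}+U_{n+1}\subseteq U_n$. Suppose that for every $n$ there is $k_n\in K\cap n^{-1}U_n$ with $\varphi(k_n)\ge1$. Then $u=\sum_nnk_n$ belongs to $K$, and $\varphi(u)\ge\varphi(nk_n)\ge n$ for all $n$. This is impossible, so $U=V\cap n^{-1}U_n$ works for some $n$.

In particular, every $l\in K^+$ is bounded on some $K\cap U_n$. The sets $(K\cap U_n)-(K\cap U_n)$ form a neighborhood base of $0$ for a complete metrizable vector topology on $V$ [21, Chapter V, §3]. The restriction of $l$ to $V$ is continuous for this topology. If $W$ is a finite dimensional complement of $V$, the open mapping theorem shows that addition $V\times W\to Y$ is an isomorphism. Hence $l$ is continuous on $Y$. □

**Corollary 4.4.** *Let $Y$ have finite or countable dimension, and let $K$ be vectorially closed with $K^{+s}\ne\emptyset$. Then $K$ is GVCL-scalarizing if and only if it is relatively solid and $\operatorname{codim}K\le1$.*

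*Proof.* If $K$ is GVCL-scalarizing, apply the $\sigma$-property to a countable subset of $K$ spanning $V$. This shows that $K$ is relatively solid, and Theorem 4.2 bounds the codimension.

For the converse, only (H) remains to be checked. For a faithful $P$, the sets $\{l>0\}$, $l\in P$, cover $K\setminus\{0\}$. By the Lindelöf property, countably many of them suffice in each finite dimensional subspace. Finally, $Y$ is a countable union of such subspaces. □

By Proposition 3.4, this corollary already contains Theorem 4.6 and Corollary 4.7 of [11].

**Corollary 4.5.** *Let $K$ be a closed convex cone in a separable Fréchet space $Y$, with $K^{+s}\ne\emptyset$. Then $K$ is GVCL-scalarizing if and only if $\operatorname{codim}K\le1$ and $(\Sigma)$ holds. If $Y$ is a Banach space, the condition reduces to $\operatorname{codim}K\le1$.*

*Proof.* Let $\operatorname{codim}K\le1$. By Proposition 4.3, (M) holds and positive functionals are continuous. Since $K\setminus\{0\}$ is Lindelöf, (H) holds. In a Banach space, $(\Sigma)$ holds with $t_n=2^{-n}/(1+\|l_n\|)$. Now apply Theorem 4.2. □

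Both corollaries hold for GCL-scalarizing cones, with the same proofs, when "$\le1$" is replaced by "$<\infty$".

Condition $(\Sigma)$ concerns only certain sequences of functionals. The following example shows that this restriction matters.

**Example 4.6.** Let $s$ be the Fréchet space of rapidly decreasing real sequences, with unit vectors $e_i$ and usual positive cone $s_+$. For $n\ge0$, put
$$\|y\|_n=\Big(\sum_ii^{4n}y_i^2\Big)^{1/2},\qquad g_n(y)=\sum_ii^{2n+1}y_i,\qquad q_n=g_n-\|\cdot\|_n.$$
Each $q_n$ is continuous, positively homogeneous and superadditive. Define
$$K=\{y\in s:q_n(y)\ge0\ \ \forall n\ge 0\}.$$
This closed convex cone contains $s_+$, so $\operatorname{codim}K=0$. Also $g_0\in K^{+s}$.

Let $0\ne l\in K^+$. By Proposition 4.3, $l$ is continuous for some $\|\cdot\|_N$ with $N\ge1$. Consider the open set $O=\{y:q_n(y)>0\ \forall n<N\}$. Given $y\in O$ and $\eta>0$, choose for each $n\ge N$ an index $i_n$ with $\eta2^{-n}(i_n-1)\ge-q_n(y)$, and put
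$$z=\sum_{n\ge N}\eta2^{-n}i_n^{-2n}e_{i_n}.$$
The series converges in $s$, with $z\in s_+$ and $\|z\|_N\le\eta$. The value of $q_n$ at the $n$-th term is $\eta2^{-n}(i_n-1)$, so $y+z\in K$ by superadditivity. Letting $\eta\to0$ gives $l\ge0$ on $O$. Since $O$ is open, $l>0$ on $O$.

If $k,k'\in K$ are linearly independent, then $k+k'\in O$ by strict convexity of the norms. So $K\cap\ker l$ is at most a ray. Every faithful set therefore has a faithful subset with at most two elements. Thus $(\Sigma)$ holds vacuously, and $K$ is GVCL-scalarizing by Corollary 4.5.

Nevertheless, $g_n\in K^+$ and no series $\sum_nt_ng_n$ with $t_n>0$ is finite on $K$. Otherwise, the numbers $a_i=\sum_nt_ni^{2n+1}$ would be finite and would grow faster than every power of $i$. The series would then diverge at $(1/a_i)_i\in s_+$. So the first assumption of [10] fails, $K$ is not solid, and no norm makes all positive functionals continuous.

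**Example 4.7.** Each of the following cones is vectorially closed, has a strictly positive functional, and violates exactly one of the four conditions for being GVCL-scalarizing.

(a) A ray in $\mathbb R^3$ violates only the bound on the codimension.

(b) The positive cone of the space of finitely supported sequences lacks the $\sigma$-property, so it violates (M). It satisfies (H) as in Corollary 4.4. It satisfies $(\Sigma)$ with $t_n=2^{-n}/(1+l_n(e_1+\dots+e_n))$.

(c) The cone $s_+$ satisfies (M) and (H) as in Corollary 4.5. The functionals $l_n(y)=y_n+\sum_{i\text{ even}}i^ny_i$ violate $(\Sigma)$, by the last argument of Example 4.6.

(d) Let $T=\{0,1\}^\Gamma$ with $\Gamma$ uncountable, and let $K=C(T)_+$. This cone is solid, and the fair product measure belongs to $K^{+s}$. Put $T_\gamma=\{x\in T:x_\gamma=1\}$. The positive Radon measures $\mu$ with $\sum_\gamma\mu(T_\gamma)\le\mu(T)$ form a weak\* closed convex cone $P$. It contains $\delta_x+n\delta_0$ whenever $x$ has $n<\infty$ nonzero coordinates. Such points are dense, so $P$ is faithful. Each $\mu\in P$ charges only countably many $T_\gamma$, so (H) fails.

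Example 4.7(d) also shows that, in the theorem of [11], solidness of $K^+$ cannot simply be replaced by $K^{+s}\ne\emptyset$.

In the last part we consider semidefinite orders. An infinite dimensional von Neumann algebra contains $\ell^\infty$, which is not weakly Lindelöf, so the Lindelöf arguments above do not apply. The commutative case of the separation statement below is due to Rokhlin [18] and Cassese [3]. We follow the outline of [18], which combines convex combinations, Egorov's theorem and convex duality. Egorov's set is replaced by an infimum of resolvents, in the spirit of the noncommutative Egorov theorem [20].

Recall that a von Neumann algebra is *$\sigma$-finite* if every orthogonal family of nonzero projections is countable. This holds if and only if it has a faithful normal state [22, Proposition II.3.19].

**Theorem 4.8.** *Let $Y$ be the self-adjoint part of a nonzero von Neumann algebra $\mathcal M$, and let $K=\mathcal M_+$. Then $K$ is GVCL-scalarizing if and only if $\mathcal M$ is $\sigma$-finite.*

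*Proof.* The cone $K$ is solid, pointed and vectorially closed. If it is GVCL-scalarizing, there is $l\in K^{+s}$. The values of $l$ on an orthogonal family of nonzero projections are positive, and their finite sums are at most $l(1)$. So the family is countable.

Conversely, let $\omega$ be a faithful normal state. By Theorem 4.2 and Proposition 4.3, it suffices to prove (H). Let $P\subseteq K^+$ be a faithful weak\* closed convex cone. The set $Q=\{l\in P:l(1)\le1\}$ is convex and weak\* compact. The function $p(k)=\max_{l\in Q}l(k)$ is sublinear, increasing, norm continuous and positive on $K\setminus\{0\}$. Put
$$B_n=\{k:0\le k\le1,\ \omega(k)\ge1/n\}.$$
We claim that
$$\inf_{B_n}p>0\qquad\forall n. \tag{4.3}$$
Granting this, the minimax theorem [4], applied to the pairing between the compact convex set $Q$ and the convex set $B_n$, gives $l_n\in Q$ with $\inf_{B_n}l_n=\inf_{B_n}p>0$. Every nonzero $k\in K$ has a positive multiple in some $B_n$. Hence $\{l_n\}$ is faithful.

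Suppose that (4.3) fails for some $n$. The convex sets $G_j=\{k\in B_n:p(k)\le1/j\}$ are then nonempty and decreasing. The numbers $\rho_j=\inf\{\omega(k^2):k\in G_j\}$ increase to a limit $\rho\le1$. Choose $k_j\in G_j$ with $\omega(k_j^2)\le\rho_j+1/j$. For $i\ge j$, the parallelogram identity gives
$$\omega((k_i-k_j)^2)\le4(\rho-\rho_j+1/j).$$
Put $\eta=1/(4n^2)$. After passing to a subsequence, the differences $d_j=k_{j+1}-k_j$ satisfy $\omega(d_j^2)\le\eta8^{-j}$ for $j\ge1$.

Inversion reverses the order of positive invertible operators. So the positive contractions
$$h_m=\Big(1+\sum_{j=1}^m4^jd_j^2\Big)^{-1}$$
decrease to some $h\in\mathcal M$ with $0\le h\le1$. Since $1-h_m\le\sum_{j\le m}4^jd_j^2$ and $\omega$ is normal,
$$\omega(1-h)\le\eta.$$
Moreover, $h\le(1+4^jd_j^2)^{-1}$, and therefore
$$\|d_jh^{1/2}\|^2=\|d_jhd_j\|\le4^{-j}.$$
Thus $k_jh^{1/2}$ converges in norm to some $z\in\mathcal M$. Since $k_jhk_j\le k_j^2\le k_j$,
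$$p(zz^*)=\lim_jp(k_jhk_j)\le\lim_jp(k_j)=0.$$
Hence $z=0$. Finally, the Cauchy–Schwarz inequality gives
$$\frac1n\le\omega(k_j)\le|\omega(k_jh)|+|\omega(k_j(1-h))|\le\|k_jh^{1/2}\|+\omega(1-h)^{1/2}.$$
The right-hand side has limit at most $1/(2n)$. This contradiction proves (4.3). □
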